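\documentclass[journal, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mn}{\boldsymbol{M}_n}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\huge The Price of Channel-Only Neighbor Selection: Sharp Mixture Error Floors for Personalized Federated Learning in Large D2D Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pFedWN, a client selects its neighbors by channel quality alone and then models its own data distribution as a mixture of theirs. We determine how accurate such a mixture can be. Suppose that each of $N$ clients is within total variation distance $\ve$ of a mixture of the others with weights at most $K/N$, and that the channel supplies $M=\lceil K^a\rceil$ uniformly random neighbors. Let $a>1$ with $1/(a-1)$ not an integer, let $r=\lfloor 1/(a-1)\rfloor$, and let $\ve\le 1/(8r+8)$. For large $K$ and $N\le M^3$, we prove that the worst-case error of the best mixture is $\tau_r\sqrt{\ve}+\mathcal{O}((r+1)\ve)$, where $\tau_0=0$ and $\tau_r>0$ solves $\tau_r-1/\tau_r=\tau_{r-1}$. The error therefore has order $\ve$ above $K^2$ neighbors and order $\sqrt{\ve}$ below, where its leading constant is a staircase with values $1,(1+\sqrt5)/2,\dots$. The lower bound applies to every choice of nonnegative weights, including Expectation-Maximization (EM) weights, and to clients that have an exact mixture of at most $K$ neighbors. In the same setting, allowing negative weights lowers the error to $\Theta((r+1)\ve)$, and weights of $\ell_1$ norm two suffice. None of the bounds depends on the dimension of the data.
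\end{abstract}

\section{Introduction}
Federated Learning (FL) lets devices learn from one another while their data stay local \cite{mcmahan}. When the data are heterogeneous, Personalized Federated Learning (PFL) gives each client its own model. A common approach describes the distribution of a client as a mixture of other distributions and fits the mixture weights \cite{marfoq,sui,mansour}.

In a device-to-device (D2D) wireless network, a client cannot choose its collaborators freely. Ni, Ghazikor, and Hashemi \cite{pfedwn} address this with pFedWN, which splits a joint optimization problem into two steps. The target client first keeps the neighbors whose links are reliable. It then postulates that its distribution is a mixture of theirs and fits weights on the probability simplex by EM.

The first step never looks at the data, so it may discard the neighbors that the second step needs. This leads to the following question: \emph{If every client is close to a mixture of the other clients, how much of this property survives when the channel picks the neighbors?} The answer limits every improvement of the weight assignment step, since no algorithm can find a good mixture when none exists.

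If the clients form $K$ equal clusters, a modest multiple of $K$ random neighbors is enough, because one of them is likely to share the target's distribution. We study the more general situation in which each client is within $\ve$ of a mixture spread over at least a $1/K$ fraction of the network. Here a client need not resemble any individual neighbor. Our contributions are as follows:
\begin{itemize}[leftmargin=4mm]
\item For every $r\ge1$, small $\ve$, and large $K$, we construct a network in which $K^{1+1/r}/\ln^2K$ random neighbors leave an error of at least $\tau_r\sqrt\ve-(r+2)\ve$, whatever simplex weights are used. This holds for almost all clients, both in total variation and in the excess log-loss that EM minimizes. Each of these clients could reach zero error with at most $K$ well-chosen neighbors.
\item We prove that the exponents and the constants $\tau_r$ are optimal. In every such network, $120\ve^{-6}K^{1+1/(r+1)}\ln^2N$ random neighbors give error at most $\tau_r\sqrt\ve+8(r+1)\ve$ with high probability. The proof rests on a sampled maximum principle for almost harmonic functions of a Markov chain.
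\item We show that the simplex constraint causes the square root. With the same number of neighbors, signed weights of $\ell_1$ norm at most two give error $20(r+1)\ve$. A second construction shows that no signed weights do better in the worst case, up to a constant factor. Given accurate neighbor models, such weights can be learned from a number of samples that does not depend on the dimension.
\end{itemize}
These results concern the mixture model behind the selection and weighting steps of pFedWN. They are not statements about its gradient iterations.

\noindent\textbf{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} formulates the problem and states the results. Section~\ref{sec:eval} evaluates the bounds, and Section~\ref{sec:conc} concludes. The main proofs are in the appendices.

\section{Related Works}\label{sec:related}
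\textbf{Mixture Models in Personalized Federated Learning.} Clustered FL \cite{ghosh} assumes that the clients fall into a few groups, and FedEM \cite{marfoq} assumes that they are mixtures of a few shared components. FedeRiCo \cite{sui} represents every client as a mixture of the clients themselves, and pFedWN \cite{pfedwn} restricts the mixture to neighbors with reliable links. Mansour et al.\ \cite{mansour} consider $p$ given sources and $m_0$ target samples. They show that not knowing the weights costs $\sqrt{p/m_0}$, up to logarithms. The distance from the target to the best mixture enters their guarantee as an additive term. Fermanian et al.\ \cite{fermanian} learn the weights through kernel mean embeddings. These works ask how to fit a mixture of the available sources. We ask how good the best mixture is after the sources have been thinned at random.

\textbf{Convex Hulls of Random Samples.} In a Hilbert space, Maurey's sampling argument approximates a mixture of bounded vectors by $j$ random components with error $\mathcal{O}(j^{-1/2})$ \cite{pisier}; see \cite{mirrokni} for tight bounds in $\ell_p$ with $p\ge2$. No such dimension-free statement holds in total variation. In $\mathbb{R}^d$, Hayakawa et al.\ \cite{hayakawa} show that a point of Tukey depth $\alpha$ lies in the convex hull of $(3d+1)/\alpha$ samples with probability at least $1/2$. Nasz\'odi \cite{naszodi} obtains related bounds for convex bodies from the $\ve$-net theorem. These are the closest results that we know, and their sample sizes grow with the dimension. We remove the dimension by using the mixture property of \emph{all} clients together. To our knowledge, the resulting thresholds and constants are new.

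\textbf{Borrowed Techniques.} Lemma~\ref{lem:sparse} is Maurey's argument. Describing a set that avoids the sample by a short fingerprint is an idea from the container method \cite{kleitman}. The minorant in Lemma~\ref{lem:peel} is an optimal stopping value. Nested sets that shrink geometrically, and the exponents $1+1/r$, are familiar from distance oracles \cite{thorup}. Negative weights are used to leave the convex hull in synthetic control \cite{benmichael}. Our estimator of the weights is that of Yatracos \cite{yatracos,devroye}.

\section{System Model}\label{sec:model}
\subsection{D2D Learning Model}
The clients are indexed by $[N]=\{1,\dots,N\}$, and client $n$ has distribution $\D_n$ on a common measurable space. We write $\D(f)=\int f\,d\D$. For signed measures of total mass one, let
\[
\TV(\D,\D')=\sup_{0\le f\le1}\big(\D(f)-\D'(f)\big).
\]
This is the largest difference in risk over all losses with values in $[0,1]$. Since any client can be the target, we impose an approximate form of the mixture hypothesis of \cite{pfedwn} on each of them.
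\begin{itemize}[leftmargin=4mm]
\item \textbf{Assumption 1} ($(K,\ve)$-Network). \textit{There is a row-stochastic matrix $\Pi=(\pi_{nm})$ with $\pi_{nn}=0$ and $\pi_{nm}\le K/N$ such that}
\[
\TV\Big(\D_n,\sum_m\pi_{nm}\D_m\Big)\le\ve\qquad\forall n\in[N].
\]
\end{itemize}
The clients do not know $\Pi$. The bound on the weights is our addition, and $K$ plays the role of an effective number of clusters. For example, $K/2$ equal clusters, each with at least two identical clients, form a $(K,0)$-network.

\subsection{Channel-Only Neighbor Selection}
In pFedWN, the target $n$ keeps the set $\Mn$ of neighbors whose transmission error probability is below a threshold. Suppose that the clients use the same radio parameters and are placed independently with a common law, without regard to their data. The law of $\Mn$ is then invariant under permutations of the other clients. Conditioning on $|\Mn|=M$ gives the following assumption, whatever the fading model and the threshold are.
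\begin{itemize}[leftmargin=4mm]
\item \textbf{Assumption 2} (Data-Blind Selection). \textit{The set $\Mn$ is a uniformly random subset of $[N]\setminus\{n\}$ of size $M$, where $1\le M<N$.}
\end{itemize}

\section{Problem Formulation and Main Results}\label{sec:main}
\subsection{Problem Formulation}
For weights $w=(w_m)_{m\in\Mn}$ with $\sum_m w_m=1$, put $Q_w=\sum_m w_m\D_m$. We compare three errors:
\begin{align*}
E_n^{+}&=\min_{w\ge0}\TV(\D_n,Q_w),\\
E_n^{\pm}&=\min_{\|w\|_1\le2}\TV(\D_n,Q_w),\\
E_n^{\mathrm{aff}}&=\inf_{w}\TV(\D_n,Q_w).
\end{align*}
They satisfy $E_n^{\mathrm{aff}}\le E_n^\pm\le E_n^+$. The error $E_n^+$ is the floor for EM weights when the components are the exact distributions of the neighbors and the target has unlimited data for fitting the weights. In that setting, maximizing the likelihood amounts to minimizing $\KL(\D_n\|Q_w)$ over the simplex.

The results involve the constants
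\begin{equation}\label{eq:tau}
\tau_0=0,\qquad \tau_k=\frac{\tau_{k-1}+\sqrt{\tau_{k-1}^2+4}}{2}.
\end{equation}
For $k\ge1$ we have $\tau_k-\tau_{k-1}=1/\tau_k$ and $\tau_k^2-\tau_{k-1}^2=2-\tau_k^{-2}$. Hence $k\le\tau_k^2\le2k$ and $\tau_k^2\sim 2k$. Throughout, $r\ge0$ is an integer and
\begin{equation}\label{eq:eps}
0<\ve\le\frac1{8(r+1)}.
\end{equation}

\subsection{Achievable Error}
The upper bounds require
\begin{equation}\label{eq:M}
M\ge120\,\ve^{-6}K^{1+1/(r+1)}\ln^2N.
\end{equation}
Call $\phi:[N]\to\mathbb{R}$ \emph{$\ve$-harmonic} if $\|\phi-\Pi\phi\|_\infty\le\ve$. By Assumption 1, the risk profile $m\mapsto\D_m(f)$ of every loss $0\le f\le1$ is $\ve$-harmonic. We show that $\Mn$ nearly attains the maximum of all such functions simultaneously. This takes three lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:sparse}
Under Assumption 1, let $s>0$ and $q=\lceil 9(Ks/N)\ve^{-4}\ln N\rceil$. For every $z:[N]\to[0,1]$ with $\sum_m z(m)\le s$, there is a vector $\hat z$, equal to $s/q$ times a sum of at most $q$ standard basis vectors, such that $\|\Pi(z-\hat z)\|_\infty\le\ve^2$.
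\end{lemma}

\begin{lemma}\label{lem:peel}
Under Assumptions 1 and 2 and Eqs.~\eqref{eq:eps} and \eqref{eq:M}, there is an event $\mathcal{G}$ of probability at least $1-1/N$ on which the following holds. Let $\phi:[N]\to[0,1]$ be any $\ve$-harmonic function, and let $\theta=\max_{\Mn}\phi$. Then there are sets $[N]=S_0\supseteq\dots\supseteq S_{r+1}$ with $|S_{r+1}|\le\ve^2N/K$ and functions $g_0,\dots,g_r$ such that
\begin{enumerate}[label=(\roman*)]
\item $0\le g_k\le\phi$, and $g_k=0$ on $S_k$;
\item $\Pi g_k\ge g_k-3\ve$ everywhere;
\item $\Pi g_k\ge\phi-\theta-5\ve$ on $S_k\setminus S_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sampled Maximum Principle]\label{lem:max}
On the event $\mathcal{G}$, every $\ve$-harmonic function $\phi:[N]\to[0,R]$ with $0<R\le1$ satisfies
\[
\max_{[N]}\phi-\max_{\Mn}\phi\le\tau_r\sqrt{\ve R}+8(r+1)\ve.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
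Under Assumptions 1 and 2 and Eqs.~\eqref{eq:eps} and \eqref{eq:M}, each target $n$ satisfies, with probability at least $1-1/N$,
\[
E_n^+\le\tau_r\sqrt\ve+8(r+1)\ve,\qquad E_n^\pm\le20(r+1)\ve.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The second bound comes from the factor $R$ in Lemma~\ref{lem:max}. If the selected neighbors miss the maximum of a risk profile by much more than $(r+1)\ve$, then the range of the profile is larger still. Extrapolating from a low neighbor through a high one then closes the gap.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $r\ge1$, let $\ve$ satisfy Eq.~\eqref{eq:eps}, and let $K\ge K_0(r,\ve)$ be an integer. There is an integer $T\le K^2/2$ such that, for every integer $b\ge2$, there are two $(K,\ve)$-networks with $N=bT$ clients and the following properties. Let Assumption 2 hold with $M\le K^{1+1/r}/\ln^2K$. For each of at least $(1-\ve)N$ targets $n$, with probability at least $1-\ve$:
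\begin{enumerate}[label=(\alph*)]
\item In the first network,
\begin{align*}
E_n^+&\ge\tau_r\sqrt\ve-(r+2)\ve,\\
\inf_{w\ge0}\KL(\D_n\|Q_w)&\ge\tau_r\sqrt\ve-2\ve,
\end{align*}
although $\D_n$ is an exact mixture of at most $K$ other clients.
\item In the second network, $E_n^{\mathrm{aff}}\ge\frac45(r+1)\ve$.
\end{enumerate}
The first network also satisfies $\KL(\D_j\|\sum_m\pi_{jm}\D_m)\le\ln\frac1{1-\ve}$ for every client $j$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Both networks are fixed before the neighbors are drawn. Their sample spaces are finite and can be read as label sets with a constant feature. The bounds therefore apply equally to the conditional likelihood used in \cite{pfedwn}.

To combine the two theorems, let $\mathcal{E}^+$, $\mathcal{E}^\pm$, and $\mathcal{E}^{\mathrm{aff}}$ be the suprema of the three expected errors over all targets in all $(K,\ve)$-networks with $M<N\le M^3$.

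\begin{corollary}\label{cor:main}
Let $a>1$ with $1/(a-1)$ not an integer, let $r=\lfloor1/(a-1)\rfloor$, and let $\ve$ satisfy Eq.~\eqref{eq:eps}. Under Assumption 2 with $M=\lceil K^a\rceil$, all sufficiently large integers $K$ satisfy
\begin{gather*}
\big|\mathcal{E}^+-\tau_r\sqrt\ve\big|\le9(r+1)\ve,\\
\tfrac12(r+1)\ve\le\mathcal{E}^{\mathrm{aff}}\le\mathcal{E}^\pm\le21(r+1)\ve.
\end{gather*}
\end{corollary}
\begin{proof}
Since $a>1+1/(r+1)$, Eq.~\eqref{eq:M} holds for large $K$. The failure event in Theorem~\ref{thm:upper} contributes at most $1/N\le\ve$. If $r\ge1$, then $a<1+1/r$, and Theorem~\ref{thm:lower} with $b=2$ gives the lower bounds. If $r=0$, take $\D_j=(1-\ve)\delta_\bot+\ve\delta_j$ on $[N]\cup\{\bot\}$, with uniform weights on the other clients. Then $E_n^{\mathrm{aff}}\ge\ve$.
\end{proof}

\subsection{Signed Weight Assignment Methodology}
The signed weights can be learned without knowing $\Pi$, $K$, or $\ve$. Suppose that neighbor $m$ sends a probability model $\tilde\D_m$ with density $\tilde p_m$ and $\TV(\tilde\D_m,\D_m)\le\delta$. Let $\hat\D_n$ be the empirical distribution of $k_n$ independent samples from $\D_n$, drawn independently of these models. Put $\tilde Q_w=\sum_m w_m\tilde\D_m$. Let $\mathcal{B}$ be the family of sets $\{\sum_m c_m\tilde p_m>0\}$ with $c\in\mathbb{R}^M$, and write $\|\nu\|_{\mathcal{B}}=\sup_{B\in\mathcal{B}}|\nu(B)|$. The target performs two steps:
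\begin{itemize}[leftmargin=4mm]
\item \textbf{FIT:} Choose $\hat w$ to minimize $\|\tilde Q_w-\hat\D_n\|_{\mathcal{B}}$ subject to $\sum_m w_m=1$ and $\|w\|_1\le2$.
\item \textbf{CLIP:} Output $\hat Q$, the normalized positive part of $\tilde Q_{\hat w}$.
\end{itemize}

\begin{proposition}\label{prop:learn}
Given the selected neighbors and their models,
\[
\mathbb{E}\,\TV(\D_n,\hat Q)\le3E_n^\pm+6\delta+C\sqrt{M/k_n},
\]
where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:learn}, which follows the standard analysis in \cite{devroye}.
\end{proof}
This guarantee is statistical; we make no claim about the running time of the first step.

\section{Evaluation of the Bounds}\label{sec:eval}
\subsection{Impact of the Number of Selected Neighbors}
Table~\ref{tab:main} evaluates Corollary~\ref{cor:main}. The leading term is constant on each interval of exponents. For instance, raising the number of reliable neighbors from $K^{1.51}$ to $K^{1.99}$ leaves the worst-case error of simplex weights at $\sqrt\ve+\mathcal{O}(\ve)$. Signed weights reach $\mathcal{O}(\ve)$ with the smaller number. The statements are asymptotic in $K$, and Eq.~\eqref{eq:M} is far from satisfied by the 10- and 20-neighbor networks simulated in \cite{pfedwn}.

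\begin{table}[t]
\centering
\caption{Worst-case error with $K^a$ neighbors, for large $K$ and then small $\ve$. Square-root entries are leading terms.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Exponent & $r$ & Simplex weights & Signed weights\\
\midrule
$a>2$ & 0 & $\Theta(\ve)$ & $\Theta(\ve)$\\
$3/2<a<2$ & 1 & $\sqrt\ve$ & $\Theta(\ve)$\\
$4/3<a<3/2$ & 2 & $1.618\ldots\sqrt\ve$ & $\Theta(\ve)$\\
$5/4<a<4/3$ & 3 & $2.095\ldots\sqrt\ve$ & $\Theta(\ve)$\\
$\frac{r+2}{r+1}<a<\frac{r+1}{r}$ & $r$ & $\tau_r\sqrt\ve$ & $\Theta(r\ve)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Role of the Assumptions}
The mixture hypothesis is not enough if it holds for the target alone. Let the other $N-1$ clients be distinct point masses, and let the target be their uniform mixture. Its row satisfies Assumption 1 with $K=2$ and $\ve=0$, yet $E_n^{\mathrm{aff}}\ge1-M/(N-1)$.

Exponents $a<1$ allow no guarantee. With $K/2$ equal clusters on disjoint supports, $\Mn$ meets the target's cluster with probability at most $2M/K$. Otherwise, all three errors equal one.

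\section{Conclusion}\label{sec:conc}
We determined the worst-case cost of selecting neighbors by channel quality before fitting a mixture in large $(K,\ve)$-networks. Between $K$ and $K^2$ neighbors, this turns a mixture error $\ve$ into $\tau_r\sqrt\ve$ to leading order, and no simplex weights avoid the loss. Signed weights restore a linear dependence on $\ve$, with the optimal order in $r$. The behavior inside the transition windows $M=K^{1+1/r+o(1)}$ and the exact constant for signed weights remain open.

\appendices
\section{Proof of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $V_1,\dots,V_q$ be independent vectors. Each equals the basis vector $e_m$ with probability $z(m)/s$, and equals $0$ with the remaining probability. Put $\hat z=\frac sq\sum_iV_i$ and $B=Ks/N$.

Fix a row $j$. The variables $s(\Pi V_i)(j)$ lie in $[0,B]$ and have mean $(\Pi z)(j)\le1$, so their variance is at most $B$. Bernstein's inequality gives
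\[
\mathbf{P}\big(|\Pi(\hat z-z)(j)|>\ve^2\big)\le2e^{-q\ve^4/(3B)}\le2N^{-3}.
\]
The sum over the $N\ge2$ rows is less than one, so a suitable $\hat z$ exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
\textbf{(1) The event.} Put $\ell=(K/\ve^2)^{1/(r+1)}>1$ and $s_k=N\ell^{-k}$. By Eq.~\eqref{eq:M} and $N>M$,
\[
M\ge120\ve^{-4}K\ell\ln^2N,\qquad s_{r+1}=\ve^2N/K\ge2.
\]
For $0\le k\le r$, let $q_k$ be the integer of Lemma~\ref{lem:sparse} for $s=s_k$. Since $Ks_k/N\ge\ve^2$, we have $q_k\le10(Ks_k/N)\ve^{-4}\ln N$.

For $z\in\mathbb{R}^N$, the map
\[
u\mapsto\big((1-\ve)\Pi(u+z)-\ve\big)_+
\]
is a $(1-\ve)$-contraction in the sup norm. Let $u[z]$ be its unique fixed point. Comparing two fixed point equations gives
\begin{equation}\label{eq:stab}
\|u[z]-u[z']\|_\infty\le\ve^{-1}\|\Pi(z-z')\|_\infty.
\end{equation}

Let $\mathcal{C}_k$ be the family of nonempty sets $\{u[\hat z]>t\}$, where $t\in\mathbb{R}$ and $\hat z$ is $s_k/q_k$ times a sum of at most $q_k$ basis vectors. This family depends on neither $\phi$ nor $\Mn$. There are at most $(N+1)^{q_k}$ choices of $\hat z$, and each gives at most $N$ sets. Hence $|\mathcal{C}_k|\le N^{4q_k}$.

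Let $\mathcal{G}$ be the event that, for every $0\le k\le r$, the set $\Mn$ meets every member of $\mathcal{C}_k$ with more than $s_{k+1}$ elements. Such a member contains at least $s_{k+1}/2$ clients other than $n$. It is therefore missed with probability at most
\[
\exp\Big(-\frac{Ms_k}{2N\ell}\Big)\le\exp\Big(-60\frac{Ks_k}{N}\ve^{-4}\ln^2N\Big)\le N^{-6q_k}.
\]
Since $r+1\le1/\ve<N$, the event $\mathcal{G}$ fails with probability at most $(r+1)N^{-2}\le1/N$.

\textbf{(2) The sets.} Assume $\mathcal{G}$, and suppose that $S=S_k$ has been defined with $|S|\le s_k$. Consider the contraction
\[
u\mapsto\big((1-\ve)\Pi(\phi\one_S+u\one_{S^c})-\ve\big)_+.
\]
It maps $\{u:0\le u\le\phi\}$ into itself, because $\phi\ge0$ and $\Pi\phi-\ve\le\phi$. Let $u$ be its fixed point in that set, and put
\[
h=\phi\one_S+u\one_{S^c},\qquad z=h-u=(\phi-u)\one_S.
\]
Then $u=u[z]$, $0\le z\le1$, and $\sum_m z(m)\le s_k$. Lemma~\ref{lem:sparse} and Eq.~\eqref{eq:stab} give a vector $\hat z$ with $\|u[\hat z]-u\|_\infty\le\ve$.

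Let $Y=\{u[\hat z]>\theta+\ve\}$. On $Y$ we have $\phi\ge u>\theta$, so $Y$ is disjoint from $\Mn$. Since $Y$ is empty or belongs to $\mathcal{C}_k$, the event $\mathcal{G}$ forces $|Y|\le s_{k+1}$. Define
\[
S_{k+1}=S_k\cap Y,\qquad g_k=\phi-h.
\]

\textbf{(3) The three properties.} Property (i) follows from $0\le h\le\phi$ and $h=\phi$ on $S_k$. The fixed point equation and $\Pi h\le1$ give $\Pi h\le u+2\ve$. Therefore
\[
\Pi g_k=\Pi\phi-\Pi h\ge\phi-u-3\ve.
\]
Property (ii) follows because $u\le h$. Property (iii) follows because $u\le\theta+2\ve$ outside $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Take $\theta$, $S_k$, and $g_k$ from Lemma~\ref{lem:peel}. Put $y=\phi-\theta$ and $\beta=\sqrt{\ve/R}$, and define
\[
F=y+\beta\sum_{j=1}^r\frac{g_j}{\tau_j}.
\]
Since $\sum_{j=1}^r1/\tau_j=\tau_r$, the values of $F$ lie in an interval of length $1+\beta\tau_r$. Let $m$ maximize $F$ on the nonempty set $[N]\setminus S_{r+1}$. Every row of $\Pi$ puts mass at most $\ve^2$ on $S_{r+1}$, so
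\begin{equation}\label{eq:up}
\Pi F(m)-F(m)\le\ve^2(1+\beta\tau_r).
\end{equation}

Let $k\in\{0,\dots,r\}$ be the index with $m\in S_k\setminus S_{k+1}$. Suppose first that $k\ge1$. We use (iii) and $g_k(m)=0$ for the term $j=k$, and (ii) for the other terms. This gives
\begin{equation}\label{eq:down}
\Pi F(m)-F(m)\ge-\ve-3\ve\beta\tau_r+\frac{\beta}{\tau_k}\big(y(m)-5\ve\big).
\end{equation}
Combining Eqs.~\eqref{eq:up} and \eqref{eq:down}, we obtain
\begin{align}
y(m)&\le5\ve+(1+\ve)\tau_k\sqrt{\ve R}+(3\ve+\ve^2)\tau_k\tau_r\nonumber\\
&\le\tau_k\sqrt{\ve R}+(8r+5)\ve.\label{eq:y}
\end{align}
The last step uses $\ve\le1/4$, $1\le\tau_k\le\tau_r$, and $\tau_r^2\le2r$. If $k=0$, then $g_0=0$, and (iii) gives $y(m)\le5\ve$. Thus Eq.~\eqref{eq:y} holds in this case too.

By (i), $g_j(m)=0$ for $j\le k$ and $g_j(m)\le R$ for $j>k$. Hence
\[
F(m)\le y(m)+\beta R(\tau_r-\tau_k)\le\tau_r\sqrt{\ve R}+(8r+5)\ve.
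\]
Finally, $y\le F(m)$ outside $S_{r+1}$, and the values of $y$ lie in an interval of length one. So at every client,
\[
y\le\Pi y+\ve\le F(m)+\ve^2+\ve,
\]
which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Assume $\mathcal{G}$. Let $\Phi\subseteq[0,1]^N$ be the closure of the set of vectors $(\D_m(f))_{m\in[N]}$ with $0\le f\le1$. It is compact and convex, and its members are $\ve$-harmonic. For a compact convex set $\mathcal{W}$ of weights, the minimax theorem gives
\[
\min_{w\in\mathcal{W}}\TV(\D_n,Q_w)=\max_{\phi\in\Phi}\min_{w\in\mathcal{W}}\Big(\phi(n)-\sum_m w_m\phi(m)\Big).
\]
For the simplex, the inner minimum is $\phi(n)-\max_{\Mn}\phi$. Lemma~\ref{lem:max} with $R=1$ gives the first bound.

For signed weights, fix $\phi\in\Phi$. The weights sum to one, so we may subtract a constant and assume $\min\phi=0$. Let $R=\max\phi$. If $R=0$, the inner minimum is zero. Otherwise, put $\Delta=\tau_r\sqrt{\ve R}+8(r+1)\ve$. Applying Lemma~\ref{lem:max} to $\phi$ and to $R-\phi$ gives $m_1,m_2\in\Mn$ with
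\[
\phi(m_1)\ge R-\Delta,\qquad\phi(m_2)\le\Delta.
\]
The weights $w=\frac32e_{m_1}-\frac12e_{m_2}$ satisfy $\|w\|_1\le2$, and
\begin{align*}
\phi(n)-\sum_m w_m\phi(m)&\le2\Delta-\frac R2\\
&\le2\tau_r^2\ve+16(r+1)\ve.
\end{align*}
Here we used $2\tau_r\sqrt{\ve R}\le R/2+2\tau_r^2\ve$. Since $\tau_r^2\le2r$, the right-hand side is at most $20(r+1)\ve$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The two networks have the same clients. Note that Eq.~\eqref{eq:eps} and $r\ge1$ give $\ve\le1/16$ and $\tau_r\sqrt\ve\le1/2$.

\textbf{(1) The clients.} Put
\begin{gather*}
A=\lceil2/\ve\rceil,\quad L=\lceil8\ve^{-2}\ln K\rceil,\quad W=AL,\\
s=\big\lfloor(\ve K/(8W))^{1/r}\big\rfloor,\quad T=\lfloor Ks/2\rfloor.
\end{gather*}
For large $K$ we have $cK^{1/r}/\ln K\le s\le K$, where $c>0$ depends only on $\ve$. In particular, $T\le K^2/2$.

Take $W$ complete $s$-ary trees, indexed by $[L]\times[A]$. Leaves have height $0$ and roots have height $r$. The children of a non-leaf node $v$ are $v_1,\dots,v_s$. Each node $v$, including each leaf, carries a \emph{cell} of $s$ \emph{tree types} $(v,1),\dots,(v,s)$. There are at most $2Ws^r\le K$ cells and at most $2Ws^{r+1}\le\ve Ks/4\le\ve T$ tree types.

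Add \emph{code types} until there are $T$ types in total. Assign to each code type a word $x\in[A]^L$, so that any two words agree in at most $\ve L$ positions. Such words exist: by Hoeffding's inequality, a random pair violates the condition with probability at most $e^{-L\ve^2/2}\le K^{-4}$, and there are fewer than $K^4$ pairs. The type with word $x$ \emph{owns} the $L$ trees $(i,x_i)$. Two code types thus own at most $\ve L$ trees in common.

The network has $b$ clients of each type. Below we define a stochastic matrix $P$ on types with entries at most $1/s$. A client of type $t$ divides the weight $P_{tt'}$ equally among the clients of type $t'$ other than itself. Then $\pi_{jj}=0$, and
\[
\pi_{jm}\le\frac1{s(b-1)}\le\frac2{sb}\le\frac KN.
\]
In both networks, the row of a leaf type is uniform on its own cell. The row of a code type is uniform on the root cells of the trees that it owns.

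\textbf{(2) The selection.} Let the target $n$ be any client of a code type. There are at least $(1-\ve)N$ such clients. Call a type \emph{selected} if one of its clients lies in $\Mn$. Any $j$ given types are all selected with probability at most $(bM/(N-1))^j\le p^j$, where $p=2M/T$. The bound on $M$ gives $p\le8/(c\ln K)$.

Let $\xi=\ve^3$. Consider the event that the target's type is not selected and that at most $\xi s$ types are selected in every cell. It fails with probability at most
\[
p+K2^sp^{\xi s}.
\]
This tends to zero as $K\to\infty$, uniformly in $b$ and $M$, so it is at most $\ve$ for $K\ge K_0$. We assume this event from now on.

Call a node \emph{active} if the target owns its tree and the path from the root to the node contains no edge $v\to v_i$ whose type $(v,i)$ is selected.

\textbf{(3) The first network.} The sample space consists of all leaves and one more point $\bot$. Let $U_v$ be the uniform distribution on the leaves of the subtree at $v$. For $1\le k\le r$, put
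\[
\eta_k=\tau_k\sqrt\ve,\qquad\rho_r=1,\qquad\rho_{k-1}=\rho_k(1-\ve/\eta_k).
\]
Then $\ve<\eta_k\le1/2$. Since $\ve/\eta_j=(\tau_j-\tau_{j-1})\sqrt\ve$, we have
\begin{equation}\label{eq:rho}
\rho_k\le e^{-(\tau_r-\tau_k)\sqrt\ve}\qquad(0\le k\le r).
\end{equation}
For a node $v$ of height $k\ge1$, define
\[
\D_{(v,i)}=\rho_k\frac{(1-\eta_k)U_v+(\eta_k-\ve)U_{v_i}}{1-\ve}+(1-\rho_k)\delta_\bot.
\]
For a leaf $v$, define $\D_{(v,i)}=\rho_0U_v+(1-\rho_0)\delta_\bot$. The average over the cell of any node $v$ of height $k$ is then
\[
\bar\D_v=\rho_kU_v+(1-\rho_k)\delta_\bot.
\]
The distribution of a code type is uniform on the leaves of the trees that it owns.

The rows of leaf types reproduce their distributions exactly. So do the rows of code types, because $\rho_r=1$. In particular, $\D_n$ is an exact mixture of $Ls\le K$ other clients. For $v$ of height $k\ge1$, let the row of $(v,i)$ spread weight $1-\eta_k$ uniformly on the cell of $v$ and weight $\eta_k$ uniformly on the cell of $v_i$. Since $\eta_k\rho_{k-1}=(\eta_k-\ve)\rho_k$, the resulting mixture is
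\[
(1-\eta_k)\bar\D_v+\eta_k\bar\D_{v_i}=(1-\ve)\D_{(v,i)}+\ve\delta_\bot.
\]
This verifies Assumption 1 and the last sentence of the theorem.

Let $H$ be the set of active leaves. A uniformly random path down a tree takes a selected edge with probability at most $\xi$ at each step. Thus
\[
\D_n(H)\ge1-r\xi\ge1-\ve^2.
\]
Every selected type $t$ satisfies $\D_t(H)\le\zeta:=e^{-\tau_r\sqrt\ve}/(1-\ve)$, as the following three cases show.
\begin{itemize}[leftmargin=4mm]
\item If $t=(v,i)$ has height $k\ge1$, then $U_{v_i}(H)=0$. Hence $\D_t(H)\le\rho_k(1-\eta_k)/(1-\ve)\le\zeta$ by Eq.~\eqref{eq:rho}.
\item If $t$ is a leaf type, then $\D_t(H)\le\rho_0\le\zeta$.
\item If $t$ is a code type, then it differs from the target's type, so $\D_t(H)\le\ve\le\zeta$.
\end{itemize}
Therefore $Q_w(H)\le\zeta$ for all simplex weights. Using $e^{-x}\le1-x+x^2/2$ and $\tau_r^2\le2r$, we obtain
\begin{align*}
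E_n^+&\ge1-\ve^2-e^{-\tau_r\sqrt\ve}-\frac{\ve}{1-\ve}\\
&\ge\tau_r\sqrt\ve-(r+2)\ve.
\end{align*}

For the divergence, apply the data processing inequality to the event $H$. The binary entropy of $\D_n(H)$ is at most $\ve^2\ln(e/\ve^2)\le\ve/2$. Also, $0<\tau_r\sqrt\ve-\frac{16}{15}\ve\le\ln(1/\zeta)\le\frac12$. Hence
\[
\KL(\D_n\|Q_w)\ge(1-\ve^2)\ln\frac1\zeta-\frac\ve2\ge\tau_r\sqrt\ve-2\ve.
\]
This proves (a).

\textbf{(4) The second network.} The sample space consists of the types and the point $\bot$. For a non-leaf node $v$, let the row of $(v,i)$ be uniform on the cell of $v_i$. Give code types height $r+1$. Put $\D_t=\delta_\bot$ for leaf types, and define the other distributions by induction on the height:
\[
\D_t=\sum_{t'}P_{tt'}\D_{t'}+\ve(\delta_t-\delta_\bot).
\]
A type of height $k$ has mass $1-k\ve\ge0$ at $\bot$. These are therefore probability distributions, and Assumption 1 holds.

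Define $\psi$ on types as follows. If $v$ is active and $(v,i)$ is not selected, let $\psi(v,i)$ be the height of $v$. Let $\psi=r+1$ at the target's type, and let $\psi=0$ elsewhere. Then $\psi$ vanishes on leaf types and on selected types. Put $f=\psi-P\psi$ on types and $f(\bot)=0$. Induction on the height gives $\D_t(f)=\ve\psi(t)$. Consequently, for all real weights,
\begin{equation}\label{eq:gap}
\D_n(f)-Q_w(f)=(r+1)\ve.
\end{equation}

It remains to bound the range of $f$.
\begin{itemize}[leftmargin=4mm]
\item If $\psi(t)=k\ge1$, the row of $t$ is uniform on cells of active nodes of height $k-1$. Thus $(k-1)(1-\xi)\le P\psi(t)\le k-1$, and $1\le f(t)\le1+r\xi$.
\item If $t=(v,i)$ and $\psi(t)=0$, then either $v$ is a leaf or $v_i$ is inactive. In both cases $f(t)=0$.
\item If $t$ is a code type other than the target's, then $-r\ve\le f(t)\le0$.
\end{itemize}
The values of $f$ lie in an interval of length $1+r\xi+r\ve\le5/4$. Rescaling $f$ to $[0,1]$ in Eq.~\eqref{eq:gap} proves (b).\qed

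\section{Proof of Proposition~\ref{prop:learn}}\label{app:learn}
Let $w^*$ attain $E_n^\pm$. Since $\|w^*\|_1\le2$, we have $\TV(\D_n,\tilde Q_{w^*})\le E_n^\pm+2\delta$. The set on which the density of $\tilde Q_{\hat w}$ exceeds that of $\tilde Q_{w^*}$ belongs to $\mathcal{B}$. By the choice of $\hat w$,
\begin{align*}
\TV(\tilde Q_{\hat w},\tilde Q_{w^*})&=\|\tilde Q_{\hat w}-\tilde Q_{w^*}\|_{\mathcal{B}}\le2\|\tilde Q_{w^*}-\hat\D_n\|_{\mathcal{B}}\\
&\le2(E_n^\pm+2\delta)+2\|\hat\D_n-\D_n\|_{\mathcal{B}}.
\end{align*}
We use two standard facts \cite[Chs.~3--4]{devroye}. The positivity sets of a function space of dimension at most $M$ have VC dimension at most $M$. For such a class, $\mathbb{E}\|\hat\D_n-\D_n\|_{\mathcal{B}}\le C'\sqrt{M/k_n}$ with an absolute constant $C'$. The triangle inequality now gives the stated bound for $\tilde Q_{\hat w}$.

Finally, let $q$ and $p$ be densities of $\tilde Q_{\hat w}$ and $\D_n$ with respect to a common measure. Since $\int q_+\ge1$, the density of $\hat Q$ is at most $q_+$. Hence
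\[
\TV(\D_n,\hat Q)\le\int(q_+-p)_+=\int(q-p)_+=\TV(\D_n,\tilde Q_{\hat w}),
\]
which completes the proof.\qed

\end{document}
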